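# Loss Spikes Grow Linearly with the Number of Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how high the training loss can rise when a binary associative memory is learned by gradient descent with a constant learning rate $\eta$. Two correlated tokens are known to produce a spike of order $\eta$. We show that $N$ tokens can drive the loss from $\log 2$ to $\eta N/400$. This happens for every $\eta$ above an absolute constant, from zero initialization, with linearly independent unit embeddings. All tokens but five can be arbitrarily rare. The example is optimal: over $t$ steps, in dimension $d$ and at margin $\gamma$, the worst-case height is $\Theta(\eta\min\{N,d,\log t,\log(1/\gamma)\})$, once $t$ and $1/\gamma$ exceed a fixed power of $\eta$. In the construction, four frequent tokens sustain an oscillation with hysteresis, and the rare tokens store the loss gained in each of its cycles.

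## 1 Introduction

Large learning rates speed up training, at the price of temporary increases of the loss. Associative memories, which model individual weight matrices of Transformers (Bietti et al., 2023), offer a setting where this price can be computed. We consider $N$ tokens $x\in[N]$ with frequencies $p(x)$, embeddings $e_x\in\mathbb R^d$ and labels $f^*(x)\in\{1,2\}$. Given output embeddings $u_1,u_2\in\mathbb R^d$, a matrix $W$ is trained on the cross-entropy

$$
\mathcal L(W)=\sum_x p(x)\Big[\log\sum_{j=1}^2 e^{\langle u_j,We_x\rangle}-\langle u_{f^*(x)},We_x\rangle\Big],
\qquad W_{t+1}=W_t-\eta\nabla\mathcal L(W_t),\quad W_0=0. \tag{1}
$$

Cabannes, Şimşek and Bietti (2024) view these dynamics as a system of interacting particles, and use two particles to illustrate the overparameterized regime $N\le d$. Their proposition on loss spikes shows that, for two correlated tokens of unequal frequencies, the first step raises the loss to order $\eta$. A single step can never add more than $O(\eta)$. This leaves open whether the increases caused by many memories can add up.

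**Problem 1.** *Determine the largest value that the loss can take along the dynamics (1).*

Work on separable logistic regression has concentrated on the duration of the unstable phase (Wu et al., 2024; Crawshaw and Liu, 2026; Gong and Li, 2026; Wen et al., 2026). Its norm estimates bound the height by $O(\eta/\gamma)$ at margin $\gamma$ for large $\eta$. The tallest spikes that we know of in this literature have order $\eta$.

For general convex Lipschitz functions, the last iterate of the subgradient method can lose $\Theta(\eta\log t)$ (Shamir and Zhang, 2013; Harvey et al., 2019; Zamani and Glineur, 2025). Closest to us, Beretta et al. (2026) prove that the worst increase in dimension $d$ is $\Theta(\eta d)$. Their example is a maximum of linear functions, with chosen subgradients at the kinks. Like ours, it is specified by a Gram matrix and runs through stages of geometrically decreasing length. However, each of its stages uses a new pair of nearly opposite gradients of norm about one. In (1), a token contributes at most $p(x)$ to the gradient, so only a bounded number of tokens can supply such pairs. Moreover, the loss is smooth, and we keep $\eta$ fixed while $N$ grows. Our construction therefore reuses a single oscillation in all stages.

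**Contributions.**

- We construct $N$ memories whose loss reaches $\eta N/400$, for any $\eta$ above an absolute constant. This improves the two-particle spike by a factor of order $N$, which is the most possible.
- We show that tokens of arbitrarily small total frequency can be responsible for this whole factor.
- We improve the upper bound $O(\eta/\gamma)$ to $O(\eta\log(1/\gamma))$, and show that our example has optimal dependence on $N$, $d$, $t$ and $\gamma$ simultaneously.

## 2 The Parameters of Problem 1

This section fixes the normalization and the quantities in which the answer is expressed.

**Which memories.** We take $\|e_x\|=1$ and $\|u_1-u_2\|=1$. Another value of the latter norm only rescales $\eta$. Let $z_x=e_x$ if $f^*(x)=1$ and $z_x=-e_x$ otherwise, and let $w=W^\top(u_1-u_2)$. With $\sigma(m)=1/(1+e^{-m})$, Equation (1) becomes

$$
\mathcal L(w)=\sum_xp(x)\log\big(1+e^{-\langle z_x,w\rangle}\big),\qquad
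w_{t+1}=w_t+\eta\sum_xp(x)\,\sigma(-\langle z_x,w_t\rangle)\,z_x,\quad w_0=0. \tag{2}
$$

It is thus enough to specify the $z_x$, and the labels can be arbitrary.

**Which learning rates.** The loss (2) is convex, $1$-Lipschitz and $1/4$-smooth. For $\eta\le8$ it never exceeds its initial value $\log2$, so any lower bound needs $\eta$ above some constant.

**Which geometry.** We write $D\le\min\{N,d\}$ for the rank of the embeddings, and $\gamma=\max_{\|w\|\le1}\min_x\langle z_x,w\rangle$ for the margin. Linearly independent embeddings have $\gamma>0$, and the loss then tends to zero for every $\eta$ (Wu et al., 2024). Problem 1 concerns what happens before.

## 3 The Height of Loss Spikes

Our main result is the following example. It is described in Section 4 and analyzed in Appendix A.

**Theorem 1 (Tall spikes).** *There is an absolute constant $\eta_0$ with the following property. For all $\eta\ge\eta_0$, $N\ge9$ and $0<\delta\le10^{-4N}/\eta$, there are $N$ linearly independent unit embeddings in $\mathbb R^N$, frequencies $p$, and a time $T\in[\delta^{-1},\delta^{-21}]$ such that*

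$$
\mathcal L(W_t)>\frac{\eta N}{400}\qquad\text{whenever}\quad T-\delta^{-1}\le t\le T .
$$

*The margin is at least $\delta^{26}$, and all tokens but five have total frequency at most $\delta$.*

The time and the inverse margin are exponential in $N$. The next theorem, proved in Appendix B, shows that this is unavoidable.

**Theorem 2 (Ceiling).** *For all unit embeddings, all frequencies, all $\eta>0$ and all $t$,*

$$
\mathcal L(W_t)\le\log2+\eta\min\Big\{2D+2,\ \ \tfrac32+\tfrac12\log(t+1),\ \ \tfrac32+\log\tfrac1\gamma\Big\}.
$$

Only the third term is new. The first is due to Beretta et al. (2026), who obtain $D$ in place of $2D+2$, and the second follows Shamir and Zhang (2013). Together, the two theorems answer Problem 1.

**Corollary 3 (Worst-case height).** *Let $S$ be the supremum of $\max_{t'\le t}\mathcal L(W_{t'})$ over problems with at most $N$ tokens in $\mathbb R^d$ and margin at least $\gamma$. If $\eta$ exceeds an absolute constant, $\min\{N,d\}\ge9$ and $\min\{t,1/\gamma\}\ge\eta^{52}$, then, with absolute implied constants,*

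$$
S=\Theta\big(\eta\min\{N,\ d,\ \log t,\ \log(1/\gamma)\}\big).
$$

The rare tokens in Theorem 1 are essential. If they are deleted, the rank drops to five and the loss stays $O(\eta)$ forever. Hence an arbitrarily small change of the data distribution can multiply the height by a factor of order $N$.

The example also applies to unweighted logistic regression. Since $\mathcal L(W_T)$ is continuous in $p$, the frequencies can be taken rational and realized by repeating samples. The dimension, the time and the margin are unchanged.

## 4 Memories as a Climbing Machine

This section builds the example. Two coordinates of $w$, called the *hand* and the *foot*, will climb a ladder whose *rungs* are rare tokens.

### 4.1 The Tokens

Set

$$
n=N-7,\quad \beta=\eta/7,\quad \rho=10^4,\quad \kappa=\delta^3,\quad \zeta=\delta^5,\quad \epsilon=\delta^6,\quad \mu_k=\delta^{20}\rho^k,
$$

and write $\bar k=k\bmod 2$. For $1\le k<l\le n$, define

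$$
c_{1l}=\begin{cases}11&l=2,\\ 8&l\ge4\text{ even},\\-2&l\text{ odd},\end{cases}
\qquad\text{and, for }k\ge2,\qquad
c_{kl}=\begin{cases}4&l=k+1,\\1&l\ge k+2.\end{cases}
$$

Choose vectors $q_1,\dots,q_n$ with

$$
\beta\|q_k\|^2=\mu_k,\qquad \beta\langle q_k,q_l\rangle=-c_{kl}\,\mu_k\quad(k<l). \tag{3}
$$

They exist because the normalized Gram matrix has off-diagonal entries at most $11\cdot100^{-|k-l|}$ in absolute value, and so is diagonally dominant. Let $o,b_0,b_1,\nu_1,\dots,\nu_N$ be orthonormal vectors orthogonal to all the $q_k$. We track the particles

$$
\xi=\langle o,w\rangle,\qquad s_i=\epsilon\langle b_i,w\rangle,\qquad r=s_0-s_1,\qquad h_k=-\langle q_k,w\rangle .
$$

Here $s_0$ is the height of the hand, $s_1$ that of the foot, and $h_k$ that of rung $k$. The floor counts as rung $0$, with $h_0=0$. The first $N-1$ tokens are given by vectors $Z_x$ and weights $\omega_x$.

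| Token | $Z_x$ | $\omega_x$ | $\langle Z_x,w\rangle$ |
|---|---|---|---|
| inner $\pm$ | $\pm o-\kappa\epsilon(b_0+b_1)$ | $2\beta\pm0.1$ | $\pm\xi-\kappa(s_0+s_1)$ |
| outer $\pm$ | $\pm o+\epsilon(b_0-b_1)$ | $\beta$ | $\pm\xi+r$ |
| ballast | $-b_0$ | $\beta\epsilon$ | $-s_0/\epsilon$ |
| floor | $b_0$ | $\beta\epsilon$ | $s_0/\epsilon$ |
| rung $k\in[n]$ | $b_{\bar k}+q_k/\epsilon$ | $2\beta\epsilon$ | $(s_{\bar k}-h_k)/\epsilon$ |

Their embeddings and frequencies are

$$
\tilde Z_x=Z_x+\delta^{25}\nu_x,\qquad z_x=\tilde Z_x/\|\tilde Z_x\|,\qquad p(x)=\omega_x\|\tilde Z_x\|/\eta .
$$

The last token is $z_N=\nu_N$. It takes the remaining probability and interacts with no other token. The components along the $\nu_x$ make the embeddings linearly independent, so their span is isometric to $\mathbb R^N$.

### 4.2 The Particle System

Write $\sigma_x=\sigma(-\langle z_x,w_t\rangle)$, so that token $x<N$ adds $\omega_x\sigma_x\tilde Z_x$ to $w_t$. Define the *forces*

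$$
\theta_k=2\sigma_{\text{rung }k}\quad(k\ge1),\qquad \theta_0=1-\sigma_{\text{ballast}}+\sigma_{\text{floor}},
$$

and the *loads* $P_0=1-\lambda+\kappa'$ and $P_1=\lambda+\kappa'$, where

$$
\lambda=\sigma_{\text{outer}+}+\sigma_{\text{outer}-},\qquad
\kappa'=\kappa\sum_\pm(2\pm0.1/\beta)\,\sigma_{\text{inner}\pm}.
$$

Projecting (2) on $b_i$ gives the exact equation

$$
s_i(t+1)-s_i(t)=\beta\epsilon^2\Big(\sum_{0\le k\le n,\ \bar k=i}\theta_k-P_i\Big). \tag{4}
$$

For $k\ge1$, let $v_k(t)=\mu_k\sum_{t'<t}\theta_k(t')$ measure how far rung $k$ has been pushed. Projecting on $q_l$ and using (3) gives

$$
h_l=-v_l+\sum_{1\le k<l}c_{kl}v_k+\phi_l,\qquad \phi_l=\sum_{k>l}c_{lk}\,\rho^{\,l-k}v_k . \tag{5}
$$

### 4.3 Why the Loss Climbs

We describe the mechanism informally here, and Appendix A contains the proof.

By (4), the hand rests on the highest even rung and the foot on the highest odd rung. By (5), a loaded rung sinks and raises the next one by a larger amount. The loads depend on $\xi$, which changes sign at each step and has two modes.

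- In the *wide* mode, $|\xi|>r$ and consecutive amplitudes sum to about $3\beta$. This requires $r<3\beta/2$. Here $\lambda\approx1$, and the foot carries the load.
- In the *narrow* mode, $|\xi|<r$ and consecutive amplitudes sum to about $2\beta$. This requires $r>\beta$. Here $\lambda\approx0$, and the hand carries the load.

Stable cycles of gradient descent on logistic losses were exhibited by Meng et al. (2024). What matters here is that the two modes coexist for $\beta<r<3\beta/2$, which creates hysteresis as in a classical relaxation oscillator.

While the foot is loaded, the hand rises, until $r\approx3\beta/2$ and the mode switches. The foot then rises, until $r\approx\beta$ and the mode switches back. Each stage uses one rung and gains about $\beta/8$ in height on average. The ballast token contributes about $s_0/7$ to the loss, which therefore reaches order $\eta n$.

## 5 Discussion

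Two interacting memories do not capture the worst transient behavior of an overparameterized model. With $N$ memories, increases of the loss can accumulate to order $\eta N$, although the objective is smooth and convex and training eventually succeeds. Theorem 2 also limits the phenomenon, since a height $h\eta$ requires a time and an inverse margin exponential in $h$.

Our example is a worst case, and its constants, including $\eta_0$, are large and unoptimized. We leave open the smallest learning rate at which the height is unbounded in $N$, the sharp height when $t$ or $1/\gamma$ is below $\eta^{52}$, and whether linear growth in $N$ is possible with equal frequencies. With $M$ classes, it would be interesting to know whether the height can reach order $\eta NM$.

## A Lower Bound - Proof of Theorem 1

Throughout, $\beta$ exceeds a sufficiently large absolute constant. The notation $O(\cdot)$ hides absolute constants only, and $\rho$ is one of them. The assumption on $\delta$ gives $\eta\rho^n\le1/\delta$. In particular,

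$$
\mu_k\le\delta^{19}\quad(k\le n),\qquad \sum_{l\le n}100^l\zeta\le\delta^4 .
$$

We set $U=\beta/8$ and $K=\log\beta$, and write $\Delta$ for the increment over one step.

### A.1 Elementary estimates

The table and (3) give $1\le\|\tilde Z_x\|\le1+\delta^7$. Hence the first $N-1$ frequencies sum to less than one. The ballast, floor and rungs have total frequency at most $(n+1)\epsilon\le\delta$. The unit vector $N^{-1/2}\sum_x\nu_x$ has inner product at least $\delta^{25}/(2\sqrt N)\ge\delta^{26}$ with each $z_x$. Projecting it on the span of the embeddings proves the margin claim.

For $t\le\delta^{-21}$ and $x<N$, we have $0\le\langle\tilde Z_x-Z_x,w_t\rangle\le\delta^{50}\eta t\le\delta^{28}$. Since $|\sigma'(m)|$ and $|m\sigma'(m)|$ are at most $1/4$,

$$
|\sigma_x-\sigma(-\langle Z_x,w_t\rangle)|\le\delta^7. \tag{6}
$$

At these times, using $\zeta/\epsilon=1/\delta$, we also have for $0\le k\le n$

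$$
s_{\bar k}-h_k\ge\tfrac\zeta2\ \Rightarrow\ \theta_k\le2e^{-1/(4\delta)}\le\delta^{30},
\qquad
s_{\bar k}-h_k\le-\tfrac\zeta2\ \Rightarrow\ \theta_k\ge\tfrac32. \tag{7}
$$

Call rung $k$ *idle* when $\theta_k\le\delta^{30}$. The idle steps before time $\delta^{-21}$ contribute at most $\delta^{28}$ in total to $v_k$.

Call a time $t$ *regular* if

$$
t\le\delta^{-21},\qquad |s_0|,|s_1|\le1/\delta,\qquad r\ge-\kappa .
$$

At such a time, (6) gives $\kappa'\in[1.9\kappa,2.1\kappa]$ and $0\le\lambda\le1+\kappa/2+2\delta^7$. Therefore

$$
\kappa\le P_i\le1.1,\qquad P_0+P_1\ge1, \tag{8}
$$

and (4) and (5) give

$$
|\Delta s_i|\le\delta^{11},\qquad 0\le\Delta v_l\le2\delta^{19},\qquad|\Delta h_l|\le23\delta^{19}. \tag{9}
$$

Projecting (2) on $o$ at a regular time yields

$$
|\Delta\xi+\psi_r(\xi)-0.1|\le2\beta\delta^2+6\beta\delta^7\le\delta, \tag{10}
$$

where $\psi_r(\xi)=2\beta\tanh(\xi/2)+\beta\sigma(\xi-r)-\beta\sigma(-\xi-r)$ is odd in $\xi$.

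**Lemma 4 (Contact).** *Let $H_i=\max\{h_k:0\le k\le n,\ \bar k=i\}$. If all times before $t$ are regular, then $|s_i(t)-H_i(t)|\le\zeta$.*

*Proof.* The difference $s_i-H_i$ starts at zero and moves by less than $\zeta/2$ per step, by (9). If it is at least $\zeta/2$, all rungs of parity $i$ are idle, and (4) and (8) give $\Delta s_i\le-\beta\delta^{15}/2$. If it is at most $-\zeta/2$, one force is at least $3/2$, and $\Delta s_i\ge0.4\beta\delta^{12}$. In both cases $s_i$ moves faster than $H_i$, so the difference moves toward zero. ∎

### A.2 The oscillation

Let $a=|\xi|$ and $R=\log(4+2\cosh r)$. The quantity $R\ge|r|$ is an increasing, $1$-Lipschitz function of $|r|$, and $|R-r|\le2$ at regular times. Define

$$
y^1=a-R-K,\qquad \Lambda^1=3\beta-2R-2K,
$$
$$
y^0=R-a-K,\qquad \Lambda^0=2R-2\beta-2K .
$$

Index $1$ refers to the wide mode and index $0$ to the narrow mode. Note that $y^0+y^1=-2K$ and $\Lambda^0+\Lambda^1=\beta-4K$. By (9), each $\Lambda^i$ moves by at most $\zeta$ in a step from a regular time. Set

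$$
g(y)=y+\beta\sigma(-y-K)=y+\frac1{e^y+1/\beta}.
$$

The last fraction lies between $\min\{0.9e^{-y},\beta/10\}$ and $e^{-y}$. Hence

$$
g(y)\le y+e^{-y},\qquad g(y)\ge0.8\ \text{ for }y\ge-3K,\qquad g(y)+y\ge5\ \text{ for }y\in[-2K,-3]. \tag{11}
$$

**Lemma 5 (One step).** *Let $t$ be regular. Suppose that, for some $i$, one of the following holds at time $t$:*

- *(H) $0\le y^i\le\Lambda^i-\frac12$, and in addition $\Lambda^0\le\beta$ if $i=0$;*
- *(S) $-4\le\Lambda^i\le3$ and $-2K\le y^i\le3$.*

*Then, for both $j\in\{0,1\}$,*

$$
\big|y^j_{t+1}-\Lambda^j_t+g(y^j_t)\big|\le\tfrac18,\qquad P_{1-j}(t)\le\sigma(-y^j_t-K)+4/\beta. \tag{12}
$$

*Proof.* Let $\Psi=2\beta+\beta\sigma(a-R)$. We claim that

$$
|\psi_r(a)-\Psi|\le0.01,\qquad|\lambda-\sigma(a-R)|\le3/\beta,\qquad\Psi\ge a. \tag{13}
$$

In case (H) with $i=1$, we have $R+K\le a\le3\beta-R-K$. Write

$$
3\beta-\psi_r(a)=4\beta\sigma(-a)+\beta\sigma(r-a)+\beta\sigma(-r-a),\qquad3\beta-\Psi=\beta\sigma(R-a).
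$$

All the arguments of $\sigma$ here are at most $-K$, and $\sigma(m)/e^m\in[1-1/\beta,1]$ for $m\le-K$. So both expressions lie between $(1-1/\beta)\beta e^{R-a}$ and $\beta e^{R-a}\le1$. This gives the first and third claims. The second follows from (6), because $1-\sigma(a-r)$, $1-\sigma(a-R)$ and $\sigma(-a-r)$ all lie in $[0,1/\beta]$.

In the other cases, the hypotheses give $a,r\ge\beta/4$ and $a\le2\beta$. Then $R-r$, $1-\tanh(a/2)$ and $\sigma(-a-r)$ are $O(e^{-\beta/4})$, and (13) follows again.

By (10), (13) and oddness, $|a_{t+1}-(\Psi-a_t)|\le0.11+\delta$. Substituting the definitions of $y^j$ and $\Lambda^j$, and using $|\Delta R|\le\zeta$, gives the first part of (12). The second part follows from the estimate on $\lambda$ and from $\kappa'\le1/\beta$. ∎

Set $t_1=0$, and let $t_{k+1}$ be the first time after $t_k$ at which $y^{\bar k}\le-2K$, or infinity if there is none. *Stage $k$* is the interval $[t_k,t_{k+1}]$. Call a time *primed for $i$* if

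$$
0\le y^i\le\Lambda^i-\tfrac12,\qquad\Lambda^i\ge2,\qquad\text{and }\Lambda^0\le\beta-1\text{ if }i=0.
$$

**Lemma 6 (Switching).** *Let $t$ be in stage $k$ and let $i=\bar k$. Suppose that all times up to $t$ are regular, that $t_k$ is primed for $i$ if $k\ge2$, and that*

$$
\Lambda^i_{t''}\le\Lambda^i_{t'}+1\qquad\text{for all }t_k\le t'\le t''\le t. \tag{14}
$$

*Then:*

- *(a) $\Lambda^i_t\ge-4$.*
- *(b) $P_{1-i}\le25/\beta$ at all but at most $3K$ times in $[t_k,t]$.*
- *(c) If $t=t_{k+1}$, then $\Lambda^i_t\le3$ and $t$ is primed for $1-i$.*

*Proof.* We drop the superscript $i$ and consider only times up to $t$. If $k=1$, then $y>-2K$ and $\Lambda>2\beta$ at times $0$ and $1$. Moreover $\xi_1=0.1$, so (10) gives $a_2=3\beta\tanh(0.05)+O(1)$, while $R_2\le2$. Thus time $2$ is primed for $1$. In every stage we may therefore start from a primed time.

While $\Lambda\ge2$, condition (H) is preserved. Indeed, $y+e^{-y}$ increases on $[0,\infty)$, so (11) and (12) give

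$$
y_{\tau+1}\ge\tfrac12-e^{-3/2}-\tfrac18>0,\qquad
y_{\tau+1}\le\Lambda_\tau-0.8+\tfrac18\le\Lambda_{\tau+1}-\tfrac12 .
$$

When $i=0$, the bound $\Lambda\le\beta$ follows from (14).

From the first time at which $\Lambda<2$, (14) gives $\Lambda\le3$. As long as $\Lambda\ge-4$ and the stage has not ended, condition (S) then holds, since $y_{\tau+1}\le\Lambda_\tau\le3$. By (11) and (12),

$$
\Lambda_\tau\le-3\ \Rightarrow\ y_{\tau+1}\le-3,\qquad\qquad y_\tau\le-3\ \Rightarrow\ y_{\tau+1}\le y_\tau-1 .
$$

So once $\Lambda\le-3$, the stage ends within $2K$ steps. During these steps $\Lambda$ moves by at most $2K\zeta$, so it never reaches $-4$. This proves (a).

The second implication also shows that $y\le-3$ at no more than $2K$ times after the primed time. When $y>-3$, (12) gives $P_{1-i}\le(e^3+4)/\beta\le25/\beta$. Counting times $0$ and $1$ as further exceptions proves (b).

If $t=t_{k+1}$, then (S) holds at time $t-1$, so $y^{1-i}_{t-1}\ge-2K-3$. Applying (11) and (12) with $j=1-i$ gives $y^{1-i}_t\le\Lambda^{1-i}_t-\frac12$. We have $y^{1-i}_t\ge0$ by the definition of $t_{k+1}$. Finally $\Lambda^{1-i}_t=\beta-4K-\Lambda^i_t\in[2,\beta-1]$, which proves (c). ∎

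### A.3 The ladder

With the convention $v_0=v_1$, Equation (5) gives, for $l\ge1$ and indices at most $n$,

$$
h_{l+1}-h_l=5v_l-3v_{l-1}-v_{l+1}-(-1)^l\,10v_1+\phi_{l+1}-\phi_l, \tag{15}
$$
$$
h_{l+2}-h_l=-3v_{l-1}+2v_l+4v_{l+1}-v_{l+2}+\phi_{l+2}-\phi_l. \tag{16}
$$

**Lemma 7 (Climbing).** *We have $t_n\le\delta^{-21}$, and all times up to $t_n$ are regular. At time $t_n$, $|v_j-U|\le U/100$ for $1\le j<n$, and $v_n=O(1)$.*

*Proof.* We use induction over the pairs $(t,k)$ with $t$ in stage $k\le n-1$, in lexicographic order. The hypothesis at $(t,k)$ is that $t\le\delta^{-21}$ and

$$
|v_j-U|\le\frac U{100}\ \ (1\le j<k),\qquad v_k\le1.1U,\qquad
v_l\le100^l\zeta+\mathbf 1_{l=k+1}\frac{v_k}{100}\ \ (l>k). \tag{17}
$$

It holds at $(0,1)$. Assume it at $(t,k)$, and assume it together with all the conclusions below at all earlier pairs. We prove that $t$ is regular, that (14) holds, and that the hypothesis passes to the next pair. For $k\ge2$, time $t_k$ is primed for $\bar k$ by Lemma 6(c) in the previous stage. Note also that (17) gives $|\phi_l|\le0.0013U$.

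**Step 1: the highest rungs.** Suppose first that $k\ge2$. In (16), replace $v_j$ by $U$ for $j<k$, replace $v_j$ by $0$ for $j>k$, and drop the $\phi$ terms. By (17), the error is at most $0.13U$. The resulting values are as follows.

| $l$ | $1\le l\le k-3$ | $k-2$ | $k-1$ | $k$ | $k+1$ |
|---|---|---|---|---|---|
| $h_{l+2}-h_l$ | $2U$ | $3U-v_k$ | $4v_k-U$ | $2v_k-3U$ | $-3v_k$ |

Entries with $l<1$ or $l+2>n$ are omitted. For the floor, (5) gives $h_2-h_0\ge9U$. Since $\min\{-3v_k,\,v_k-U\}\le-3U/4$, the table gives

$$
h_{k+2}\le h_k-0.6U,\qquad h_{k+3}\le\max\{h_{k-1},h_{k+1}\}-0.4U .
$$

For $l'>l\ge k+2$ of the same parity, summing (16) gives $h_{l'}-h_l\le0.01U$, because the $\phi$ terms telescope. Thus every rung outside $\{k-1,k,k+1\}$ lies at least $U/3$ below the highest rung of its parity. By Lemma 4 and (7), it is idle.

Suppose now that $k=1$. Let $l\ge3$, and let $j\in\{1,2\}$ have the parity of $l$. By (17), $-\phi_j\le\zeta$. Using (5) and (17),

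$$
h_l-h_j\le-v_1+4\sum_{2\le m<l}v_m-v_l+4\sum_{m>l}\rho^{\,l-m}v_m+\zeta
\le-v_l+\tfrac8{99}100^l\zeta+\zeta. \tag{18}
$$

In particular, $h_l\le h_j+\delta^4$.

In both cases, Lemma 4 shows that the gap $\Gamma=s_{1-\bar k}-s_{\bar k}=(-1)^{k+1}r$ satisfies

$$
\Gamma=\max\{h_{k-1},h_{k+1}\}-h_k+O(\delta^4). \tag{19}
$$

For $k=1$, this gives $r\ge12v_1-2v_2-O(\delta^4)\ge-\kappa$. For $k\ge2$, (15) and (17) give $|h_{l+1}-h_l+(-1)^l10U|\le4U$ for $l\in\{k-1,k\}$, and so $r\ge5U$. Finally $|s_i|\le13nU+\zeta\le1/\delta$. Hence $t$ is regular.

**Step 2: balance of forces.** Take $t_k\le t'\le t''\le t$. Write $\ell=t''-t'$, and write $[v_j]=v_j(t'')-v_j(t')$ for increments over this interval. Lemma 6(b) at the preceding time, together with (8), gives

$$
\sum_{t'\le\tau<t''}P_{1-\bar k}\le\frac{25\ell}\beta+4K,\qquad
\sum_{t'\le\tau<t''}P_{\bar k}\ge\frac\ell2-4K .
$$

Summing (4) shows that, for each parity, the total force and the total load differ by at most $2/(\delta\beta\epsilon^2)\le\delta^{-13}$.

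Consider the rungs of parity $\bar k$ other than $k$. If $k\ge2$ they are idle, and their total force is at most $1$. If $k=1$, their total force multiplied by $\mu_1$ is at most $\sum_{l\ge3}\rho^{1-l}v_l\le\zeta/99$. Multiplying the balance for this parity by $\mu_k\le\delta^{19}$ therefore gives

$$
\mu_k\ell\le2[v_k]+\zeta. \tag{20}
$$

For $j=k\pm1$ with $j\ge1$, the balance for the other parity gives

$$
[v_j]\le\frac{25\rho\,\mu_k\ell}\beta+2\delta^6\le\frac{50\rho}\beta[v_k]+\frac\zeta2. \tag{21}
$$

The increments of all remaining rungs sum to at most $\delta^4$. This follows from idleness if $k\ge2$, and from (17) if $k=1$.

**Step 3: monotonicity.** By (5), in each difference $h_{k\pm1}-h_k$ the coefficient of $v_k$ is at least $1$, and all other coefficients are at most $22$ in absolute value. By (19) and Step 2,

$$
\Gamma(t'')-\Gamma(t')\ge\Big(1-\frac{2200\rho}\beta\Big)[v_k]-O(\delta^4)\ge-O(\delta^4).
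$$

Recall that $R$ is increasing and $1$-Lipschitz in $|r|$, and that $r\ge-\kappa$. Thus (14) holds, and Lemma 6 applies at time $t$.

**Step 4: the later rungs.** Let $l\ge k+2$. In stage $1$, rung $l$ is idle whenever $v_l\ge100^l\zeta/4$, by (18), Lemma 4 and (7). In stages $2,\dots,k$, it is always idle. Hence

$$
v_l\le100^l\zeta/4+2\delta^{19}+\delta^{28}\le100^l\zeta/3\qquad(l\ge k+2). \tag{22}
$$

The same bound holds for $v_{k+1}$ at time $t_k$. With (21), this gives

$$
v_{k+1}\le100^{k+1}\zeta/2+\frac{50\rho}\beta v_k=O(1). \tag{23}
$$

**Step 5: the current and earlier rungs.** The definition of $\Lambda^{\bar k}$ gives

$$
\Gamma=2U-(-1)^k10U-\tfrac12\Lambda^{\bar k}+O(K).
$$

By Lemma 6(a) and (19),

$$
h_{k+1}-h_k\le2U-(-1)^k10U+O(K). \tag{24}
$$

If $t=t_{k+1}$, equality holds in (24) up to $O(K)$. Indeed, $|\Lambda^{\bar k}|\le4$ at that time, and the maximum in (19) cannot be attained by $h_{k-1}$. For $k=1$, this is because $h_0-h_1\le2U$. For $k\ge2$, it is because (15) and (17) give $h_{k-1}-h_k\le-U/2-(-1)^k10U$.

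After the end of its own stage, an earlier $v_j$ grows by $O(1)$ in total. This follows from (21) in stage $j+1$ and from idleness afterwards.

If $k=1$, then $h_2-h_1=12v_1+O(1)$ by (22) and (23). So $v_1\le U+O(K)$, and $v_1=U+O(K)$ if $t=t_2$. The latter estimate persists in later stages.

If $k\ge2$, we substitute (15), (23) and $v_1=U+O(K)$ in (24) to obtain

$$
5(v_k-U)\le3(v_{k-1}-U)+\phi_k-\phi_{k+1}+O(K),
$$

again with equality up to $O(K)$ if $t=t_{k+1}$. The right side is at most $0.033U+O(K)$ in absolute value. In all cases, therefore,

$$
v_k\le1.007U,\qquad\text{and}\qquad|v_k-U|\le0.007U\ \text{ if }t=t_{k+1}. \tag{25}
$$

By (25) in the earlier stages, we also have $|v_j-U|\le0.008U$ for $1\le j<k$.

**Step 6: closing the induction.** By (20), the time spent so far in each stage $j$ is at most $\beta/\mu_j$. Hence $t\le\beta\delta^{-20}\sum_{j\ge1}\rho^{-j}\le\delta^{-21}/2$.

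If $t<t_{k+1}$, one step changes each $v_l$ by at most $2\delta^{19}$, so the bounds of Steps 4 and 5 imply (17) at $(t+1,k)$. If $t=t_{k+1}$, they imply (17) at $(t,k+1)$. This completes the induction. The bound on $t$ forces each of the stages $1,\dots,n-1$ to end, and Steps 4 and 5 at time $t_n$ give the remaining claims. ∎

### A.4 The loss at the top

Let $T=t_n$, and let $m$ be the largest even integer with $m\le n$. Then $\sum_{j<m}c_{jm}=m+9\ge N+1$ and $\phi_m\ge0$. By (5) and Lemmas 4 and 7,

$$
s_0(T)\ge h_m(T)-\zeta\ge0.99(N+1)U-1.01U-\zeta\ge0.987\,NU .
$$

Since $|\Delta s_0|\le\delta^{11}$, we have $T\ge1/\delta$, and $s_0(t)\ge s_0(T)-\delta^{10}$ for $T-1/\delta\le t\le T$. At these times, keeping only the ballast token in (2) and using $\log(1+e^{s})\ge s$ gives

$$
\mathcal L(W_t)\ge-\frac{\beta\epsilon}\eta\langle\tilde Z_{\text{ballast}},w_t\rangle
\ge\frac{s_0(t)-\epsilon\delta^{28}}7\ge\frac{0.986\,N\eta}{392}>\frac{\eta N}{400}.\qquad∎
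$$

## B Matching Bounds

### B.1 Upper bound - Proof of Theorem 2

Let $f_k=\mathcal L(w_k)$ and $G_k=\sum_xp(x)\sigma(-\langle z_x,w_k\rangle)$, so that $\|\nabla\mathcal L(w_k)\|\le G_k\le1$. Expanding squares and using convexity gives, for every $w$ and all times $a\le b$,

$$
\|w_b-w\|^2\le\|w_a-w\|^2+\sum_{a\le k<b}\big(\eta^2G_k^2-2\eta(f_k-\mathcal L(w))\big). \tag{26}
$$

**Time and margin.** We combine the perceptron argument of Novikoff (1962), started at the best iterate, with the suffix averages of Shamir and Zhang (2013).

Let $a$ minimize $f_k$ over $0\le k\le t$, and let $E=\sum_{k=a}^tG_k^2$. Pairing the updates with a maximum-margin vector, and then using (26) with $w=w_a$, gives

$$
\eta\gamma E\le\eta\gamma\sum_{k=a}^tG_k\le\|w_{t+1}-w_a\|\le\eta\sqrt E .
$$

Hence $E\le B:=\min\{t+1,\gamma^{-2}\}$, where $B\ge1$.

For $1\le j\le J:=t-a+1$, let $F_j$ be the average of $f_{t-j+1},\dots,f_t$. Applying (26) from time $t-j+1$ to time $t+1$, with $w=w_{t-j+1}$, gives

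$$
F_j-f_{t-j+1}\le\frac{\eta\min\{j,B\}}{2j}.
$$

In particular $F_J\le f_a+\eta/2$. For $j\ge2$, we have $F_{j-1}-F_j=(F_j-f_{t-j+1})/(j-1)$. Summing, and splitting the sum at $\lceil B\rceil$,

$$
f_t=F_1\le f_a+\frac\eta2+\frac\eta2\sum_{j\ge2}\frac{\min\{j,B\}}{j(j-1)}\le\log2+\frac\eta2(3+\log B).
$$

**Rank.** For completeness, we give a short form of the obtuse-angle argument of Beretta et al. (2026).

Suppose that $f_t>f_0+2\eta(D+1)$. For $0\le j\le D+1$, let $a_j<t$ be the last time up to $t$ at which $f\le f_0+2\eta j$. Then $f_k\ge f_{a_j}$ on $[a_j,t]$. One step changes $f$ by at most $\eta$, so $f_{a_j}-f_{a_i}>\eta$ for $i<j$. Applying (26) from $a_j$ to $t$, with $w=w_{a_j}$ and with $w=w_{a_i}$, gives

$$
\|w_t-w_{a_j}\|^2\le\eta^2(t-a_j),\qquad
\|w_t-w_{a_i}\|^2<\|w_{a_j}-w_{a_i}\|^2-\eta^2(t-a_j).
$$

Adding these shows that $\langle w_t-w_{a_i},w_t-w_{a_j}\rangle<0$. We obtain $D+2$ vectors with pairwise negative inner products in a space of dimension $D$, which is impossible. ∎

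### B.2 Worst-case height - Proof of Corollary 3

The upper bound follows from Theorem 2. For the lower bound, let

$$
Q=\min\{t,1/\gamma\},\qquad N'=\min\Big\{N,\ d,\ \Big\lfloor\frac{\log_{10}Q}{208}\Big\rfloor\Big\},\qquad\delta=\frac{10^{-4N'}}\eta .
$$

If $\eta\ge\max\{\eta_0,10^{36}\}$, then $Q\ge\eta^{52}$ gives $N'\ge9$ and $\delta^{-26}=10^{104N'}\eta^{26}\le Q$. The example of Theorem 1 with $N'$ tokens therefore fits in $\mathbb R^d$, has margin at least $\gamma$, and reaches loss $\eta N'/400$ by time $t$. ∎
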